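# On the optimal value functions of nondegenerate parametric semidefinite programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider semidefinite programming (SDP) problems whose objective is affine in a scalar parameter and which are primal and dual nondegenerate throughout a compact parameter interval. Strict complementarity is not assumed. We determine exactly which functions are the optimal value functions of such problems. They are the concave $C^1$ functions with three properties. They consist of finitely many algebraic pieces, each analytic up to and including its endpoints. On each side of each point they leave their tangent at order 2, at order 4, or not at all. They are $C^5$ wherever the second derivative vanishes from both sides. Under the same nondegeneracy assumptions we show that the optimal solution is analytic from each side, and that the order can be computed from the optimal partition by linear algebra.

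*Keywords:* Parametric semidefinite programming; Optimal partition; Nondegeneracy; Nash function

## 1. Introduction

In this paper we ask which functions can be the optimal value $\phi(\gamma)$ of a nondegenerate SDP problem with objective matrix $C+\gamma\overline C$. In linear programming $\phi$ is piecewise linear, and in convex quadratic programming it is piecewise quadratic. Goldfarb and Scheinberg [6] extended the optimal partition to SDP and used it to compute the one-sided derivatives of $\phi$ and its intervals of linearity. They ended by remarking that they knew no simple complete description of $\phi$.

Later work has concentrated on the nonlinear regions. Mohammad-Nezhad and Terlaky [11] introduced nonlinearity intervals and transition points, and Hauenstein et al. [8] showed that there are finitely many of them. Bellon et al. [3] classified the ways in which the solution can lose uniqueness, continuity or differentiability. At a primal and dual nondegenerate point, in the sense of Alizadeh, Haeberly and Overton [1], the optimality conditions are strongly regular by a theorem of Chan and Sun [5], so the solution is Lipschitz. If strict complementarity also holds, the implicit function theorem makes it analytic [3,14]. However, strict complementarity fails at every nondegenerate point where the rank changes. Its failure is known to produce fractional powers in the central path [2].

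In the converse direction, Scheiderer [12] proved that every convex semialgebraic set in the plane has a semidefinite representation. Hence every continuous concave semialgebraic function on a compact interval is the optimal value of some parametric SDP problem. Representations of positively curved sets in higher dimension were given by Helton and Nie [9] and Scheiderer [13]. These results do not provide nondegenerate problems.

We show that primal and dual nondegeneracy restricts $\phi$ in three ways, beyond making it continuously differentiable. No fractional powers occur. The order of contact with a tangent is 2, 4 or infinite on each side. If the second derivative vanishes from both sides, then $\phi$ has five continuous derivatives. We then show that on a compact interval there are no other restrictions, provided the order of the matrices is not prescribed. To our knowledge both directions are new.

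Section 2 contains the definitions and the statement of the main theorem. In Section 3 we prove that the solution is analytic from each side. In Section 4 we compute the order of contact from the optimal partition. In Section 5 we construct a nondegenerate problem with a prescribed optimal value function. Some final comments are made in Section 6.

## 2. Nondegeneracy

We write $S^n$ for the real symmetric matrices of order $n$, put $C(\gamma)=C+\gamma\overline C$, and consider

$$(\mathrm P_\gamma)\qquad \phi(\gamma)=\min\{C(\gamma)\bullet X \mid A_i\bullet X=b_i,\ i=1,\dots,m,\ X\succeq0\},$$

$$(\mathrm D_\gamma)\qquad \max\Big\{b^Ty \ \Big|\ \sum_i y_iA_i+Z=C(\gamma),\ Z\succeq0\Big\}.$$

Let $\mathcal N=\{N\in S^n: A_i\bullet N=0 \text{ for all } i\}$. A *solution* at $\gamma$ is a primal–dual feasible pair $(X,Z)$ with $XZ=0$. The normal space at $X$ to the manifold $\mathcal M_r$ of matrices of rank $r=\operatorname{rank}X$ is $\{M: MX=0\}$. The primal and dual conditions of [1] can therefore be written as follows.

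**Definition 2.1.** The problem is *nondegenerate* at $\gamma$ if it has a solution $(X,Z)$ such that

$$M\in\mathcal N^\perp,\ MX=0\ \Rightarrow\ M=0,\qquad\qquad N\in\mathcal N,\ NZ=0\ \Rightarrow\ N=0. \tag{1}$$

The solution is then unique, since any other satisfies $(X'-X)Z=0$ and $(Z'-Z)X=0$. The optimal partition of [6] is

$$R_P=\operatorname{range}X,\qquad R_N=\ker(X+Z),\qquad R_D=\operatorname{range}Z,$$

and strict complementarity means $R_N=\{0\}$. Conditions (1) say that two linear maps are injective, so they survive small changes of $(X,Z)$.

For most $m$, it is a generic property that all solutions along the whole line are nondegenerate.

**Lemma 2.2.** *Suppose that $m+1$ is not of the form $k(k+1)/2$. Then for almost all data, every solution at every $\gamma$ satisfies (1).*

**Proof.** For almost all data, both the primal affine space and the map $(y,\gamma)\mapsto C(\gamma)-\sum y_iA_i$ are transversal to every $\mathcal M_r$. The former gives the first condition in (1). By the latter, the preimage $\Sigma_r$ of $\mathcal M_r$ is empty or is a manifold of dimension $m+1-(n-r)(n-r+1)/2>0$.

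Almost every linear function is a Morse function on $\Sigma_r$, and linear changes of $(y,\gamma)$ act on the data preserving null sets. So by Fubini's theorem, for almost all data the function $\gamma$ has at most countably many critical points on $\Sigma_r$. At each of them the tangent space is a nonzero subspace of $\{\gamma=0\}$. For almost all $b$, none of them is critical for $b^Ty$.

Suppose that $NZ=0$ at a solution, with $0\ne N\in\mathcal N$. Transversality gives $N\bullet\overline C\neq0$. Pairing tangent vectors with $N$ shows that $\gamma$ is critical there. Pairing them with $X$ then shows that $b^Ty$ is critical too, a contradiction. □

A *Nash function* on an open interval or box is an analytic function $f$ satisfying a nontrivial polynomial equation $P(t,f(t))=0$. A function on a compact interval is *piecewise Nash* if the interval is a finite union of closed intervals, on each of which it agrees with a Nash function defined on a larger open interval.

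For a piecewise Nash $C^1$ function $\phi$, the *right order* at $\bar\gamma$ is the order of vanishing of

$$\phi(\gamma)-\phi(\bar\gamma)-\phi'(\bar\gamma)(\gamma-\bar\gamma)$$

as $\gamma\downarrow\bar\gamma$. It is $\infty$ if $\phi$ is affine just to the right of $\bar\gamma$. The *left order* is defined in the same way.

**Theorem 2.3.** *Let $J$ be a compact interval of positive length. A function $\phi:J\to\mathbb R$ is the optimal value function of some problem $(\mathrm P_\gamma)$ that is nondegenerate at every $\gamma\in J$ if and only if*

(A) *$\phi$ is concave, $C^1$ and piecewise Nash;*

(B) *every one-sided order of $\phi$ is $2$, $4$ or $\infty$;*

(C) *$\phi$ is $C^5$ near every interior point at which both orders exceed $2$.*

*The problem can also be chosen strictly complementary throughout $J$ if and only if $\phi$ is affine, or is the restriction of a Nash function with $\phi''<0$ on $J$.*

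**Example 1.** Let $J=[-1,1]$ and $\gamma_+=\max\{\gamma,0\}$. The functions

$$-\gamma_+^2,\qquad -\gamma^2-|\gamma|^3,\qquad -\gamma^4,\qquad -\gamma^4-\gamma_+^6$$

come from nondegenerate problems. The functions

$$-\gamma^2-|\gamma|^{5/2},\qquad -|\gamma|^3,\qquad -\gamma^6,\qquad -\gamma_+^4,\qquad -\gamma^4-|\gamma|^5$$

do not, although they all come from degenerate ones.

**Example 2.** Neither half of (1) suffices alone. Minimizing $X_{33}+\gamma X_{12}$ over the positive semidefinite $3\times3$ Hankel matrices with $X_{11}=1$ gives $\phi=-3(|\gamma|/4)^{4/3}$, and the first condition holds at $\gamma=0$. Maximizing $-y_3$ subject to

$$\begin{bmatrix}1&\gamma&y_1&y_2\\ \gamma&y_1&y_4&y_5\\ y_1&y_4&y_2&y_6\\ y_2&y_5&y_6&y_3\end{bmatrix}\succeq0$$

gives $\phi=-\gamma^8$, and the second condition holds at $\gamma=0$.

## 3. One-sided analyticity

Our argument is modeled on the reduction process used for Rellich's theorem on symmetric eigenvalue problems [10, Chapter II]. We restrict the optimality conditions to $R_N$, divide by a power of $\gamma$, and repeat. The restricted conditions are nonlinear, so we work in a larger class of systems.

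Let $X_0,Z_0\succeq0$ and $X_0Z_0=0$. Let $\Phi(X,Z,\gamma)\in\mathbb R^{n(n+1)/2}$ be analytic near $(X_0,Z_0,0)$ and vanish there. Let $T$ be the kernel of its derivative with respect to $(X,Z)$ at that point. We call $\Phi$ *regular* at $(X_0,Z_0)$ if

(i) $H\bullet K\ge0$ for all $(H,K)\in T$;

(ii) the only $(H,K)\in T$ with $H\bullet K=0$, $HZ_0=0$ and $KX_0=0$ is zero.

For the equality constraints of $(\mathrm P_\gamma)$ and $(\mathrm D_\gamma)$, with $y$ and redundant equations eliminated, we have $T=\mathcal N\times\mathcal N^\perp$. They are therefore regular at a nondegenerate solution.

Choose an orthonormal basis in which $X_0=\operatorname{diag}(\Lambda,0,0)$ and $Z_0=\operatorname{diag}(0,0,W)$, with $\Lambda,W\succ0$. Label the blocks $P,N,D$, and let $k$ be the order of the middle one. We substitute

$$X=e^{S}\operatorname{diag}(\Lambda+\Lambda_1,\,U,\,0)\,e^{-S},\qquad Z=e^{S}\operatorname{diag}(0,\,V,\,W+W_1)\,e^{-S}. \tag{2}$$

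Here $\Lambda_1,W_1,U,V$ are symmetric, and $S$ is skew-symmetric with zero diagonal blocks. Put $\xi=(\Lambda_1,W_1,S)$.

**Lemma 3.1.** *Let $\Phi$ be regular. Near the origin, the equation $\Phi=0$ with the substitution (2) is equivalent to $\xi=\xi(U,\gamma)$, $V=F(U,\gamma)$, where $\xi$ and $F$ are analytic and vanish at $(0,0)$. The derivative $L=D_UF(0,0)$ satisfies $U\bullet L(U)>0$ for all $U\ne0$.*

**Proof.** The derivative of (2) at the origin sends $(\xi,U,V)$ to a pair $(H,K)$. Up to symmetry, its only nonzero blocks are

$$H_{PP}=\Lambda_1,\quad H_{NN}=U,\quad H_{NP}=S_{NP}\Lambda,\quad H_{DP}=S_{DP}\Lambda,$$

$$K_{DD}=W_1,\quad K_{NN}=V,\quad K_{DN}=-WS_{DN},\quad K_{DP}=-WS_{DP}.$$

This map is injective, and

$$U\bullet V=H\bullet K+2\|W^{1/2}S_{DP}\Lambda^{1/2}\|^2,$$

where the norm is the Frobenius norm. (The last term is the curvature term of second order analysis; see [14].)

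Let $(H,K)\in T$. Then $U\bullet V\ge0$ by (i). Equality forces $H\bullet K=0$ and $S_{DP}=0$, hence $HZ_0=KX_0=0$, and so $(\xi,U,V)=0$ by (ii). Thus $U\bullet V>0$ for every nonzero solution of the linearized equation.

In particular, the derivative of the equation with respect to $(\xi,V)$ is injective. Since $(\xi,V)$ has $n(n+1)/2$ components, the implicit function theorem applies. Solutions of the linearized equation have $V=L(U)$, which gives the last assertion. □

**Lemma 3.2.** *Let $\Phi$ be regular at $(X_0,Z_0)$. There are $X(\gamma),Z(\gamma)$, analytic near $0$ and equal to $X_0,Z_0$ at $0$, such that for all small $\gamma\ge0$*

$$\Phi(X(\gamma),Z(\gamma),\gamma)=0,\qquad X(\gamma),Z(\gamma)\succeq0,\qquad X(\gamma)Z(\gamma)=0.$$

**Proof.** We use induction on $k$. By Lemma 3.1 it suffices to find an analytic $U(\gamma)$ with $U(0)=0$ such that, for small $\gamma\ge0$,

$$U\succeq0,\qquad V=F(U,\gamma)\succeq0,\qquad UV=0. \tag{3}$$

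If $F(0,\gamma)\equiv0$, which includes the case $k=0$, we take $U=0$.

Otherwise $F(0,\gamma)=\gamma^jE+O(\gamma^{j+1})$ with $j\ge1$ and $E\ne0$. The map

$$F_j(U,\gamma)=\gamma^{-j}F(\gamma^jU,\gamma) \tag{4}$$

is analytic near every point $(U,0)$, and $F_j(U,0)=E+L(U)$. Consider the map that sends $U$ to the projection of $U-\tau(E+L(U))$ on the positive semidefinite cone. By Lemma 3.1 it is a contraction for small $\tau>0$. Its fixed point $U_0$ satisfies

$$U_0\succeq0,\qquad V_0=E+L(U_0)\succeq0,\qquad U_0V_0=0. \tag{5}$$

The system $V-F_j(U,\gamma)=0$ is regular at $(U_0,V_0)$, because its space $T$ is the graph of $L$. Since $E\neq0$, we have $(U_0,V_0)\ne0$, so $\dim\ker(U_0+V_0)<k$. By induction this system has an analytic solution $(\tilde U(\gamma),\tilde V(\gamma))$ of the required kind. Then $U=\gamma^j\tilde U$ satisfies (3). □

**Theorem 3.3.** *If the problem is nondegenerate at $\bar\gamma$, then it is nondegenerate near $\bar\gamma$. There are pairs $(X^\pm,Z^\pm)$, analytic in a full neighborhood of $\bar\gamma$, such that the solution is $(X^+,Z^+)$ for nearby $\gamma\ge\bar\gamma$ and $(X^-,Z^-)$ for nearby $\gamma\le\bar\gamma$. If $R_N=\{0\}$ at $\bar\gamma$, the two pairs coincide.*

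**Proof.** Apply Lemma 3.2 with the parameters $\pm(\gamma-\bar\gamma)$. The resulting solutions satisfy (1) by continuity, so they are the only solutions. If $k=0$, both are given by the single function $\xi(\gamma)$. □

The concave function $\phi$ has the continuous supergradient $\overline C\bullet X(\gamma)$. Hence it is $C^1$, and

$$\phi'(\gamma)=\overline C\bullet X(\gamma). \tag{6}$$

Its graph is semialgebraic by the Tarski–Seidenberg theorem. So $\phi$ satisfies a nontrivial polynomial equation, and so do its analytic continuations. By Theorem 3.3 and the compactness of $J$, condition (A) is necessary.

## 4. Order of contact

Let the problem be nondegenerate at $\gamma=0$, with solution $(X_0,Z_0)$ and optimal partition $(R_P,R_N,R_D)$. As in [6, Section 4], we consider the linear system

$$\Omega\in\overline C+\mathcal N^\perp,\qquad \Omega X_0=0. \tag{7}$$

It depends on $X_0$ only through $R_P$, and by (1) it has at most one solution. We write $M_N$ for the compression of a matrix $M$ to $R_N$, and regard $\ker\Omega_N$ as a subspace of $R_N$.

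**Theorem 4.1.** *Let the problem be nondegenerate at $0$. The right order of $\phi$ at $0$ is*

(a) *$\infty$, if (7) is solvable, $\Omega_N\succeq0$, and $\Omega v=0$ for all $v\in\ker\Omega_N$;*

(b) *$4$, if (7) is solvable, $\Omega_N\succeq0$, and $\Omega v\ne0$ for some $v\in\ker\Omega_N$;*

(c) *$2$, in all other cases.*

*The same rule with $-\Omega$ in place of $\Omega$ gives the left order.*

**Proof.** For small $\gamma\geq0$ write $X(\gamma)=\sum\gamma^iX_i$, $Z(\gamma)=\sum\gamma^iZ_i$ and $\phi(\gamma)=\sum\gamma^i\phi_i$. Feasibility gives $X_i\in\mathcal N$ for $i\ge1$, $Z_1\in\overline C+\mathcal N^\perp$, and $Z_2\in\mathcal N^\perp$. From feasibility, complementarity and (6),

$$Z(\gamma)\bullet X_0=-\sum_{i\ge2}\phi_i\gamma^i,\qquad Z_0\bullet X(\gamma)=-\sum_{i\ge2}(i-1)\phi_i\gamma^i. \tag{8}$$

For $X,Z\succeq0$ we have $\|XZ\|^2\le\|X\|\,\|Z\|\,X\bullet Z$. Together with (1), this gives a constant $\kappa$ such that

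$$\|Z(\gamma)X_0\|^2\le\kappa\,Z(\gamma)\bullet X_0,\qquad \|X(\gamma)-X_0\|^2\le\kappa\,Z_0\bullet X(\gamma). \tag{9}$$

Suppose first that $\phi_2=0$. Then (8) and (9) give $Z_1X_0=0$ and $X_1=0$. Thus $\Omega=Z_1$ solves (7). Since $Z(\gamma)_N=\gamma\Omega_N+O(\gamma^2)$, we have $\Omega_N\succeq0$. This proves (c).

Now suppose that (7) is solvable and $\Omega_N\succeq0$. We claim that, for $i\geq 1$,

$$X(\gamma)=X_0+\gamma^iX_i+O(\gamma^{i+1}),\quad Z_0\bullet X_i=0\quad\Longrightarrow\quad\phi_{i+1}\ge0. \tag{10}$$

Indeed, the compression of $X_i$ to $R_N\oplus R_D$ is positive semidefinite. Its $DD$ block vanishes because $Z_0\bullet X_i=0$, and hence so does its $ND$ block. Therefore

$$(i+1)\phi_{i+1}=\overline C\bullet X_i=\Omega\bullet X_i=\Omega_N\bullet(X_i)_N\ge0.$$

By (8), the claim applies with $i=1$, and concavity gives $\phi_2=0$. Then $X_1=0$, $Z_1=\Omega$ and $Z_0\bullet X_2=0$. So the claim applies with $i=2$, and concavity gives $\phi_3=0$.

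In case (a), $Z_0+\gamma\Omega$ vanishes on $R_P\oplus\ker\Omega_N$. Taking the Schur complement of its $DD$ block shows that it is positive definite on the orthogonal complement for small $\gamma>0$. So $X_0$ remains optimal and the order is $\infty$.

In case (b), let $w=\Omega v\neq0$ and $u=v-\theta\gamma w$. If $Z_2=0$, then

$$u^TZ(\gamma)u=\gamma^2\big(\theta^2w^TZ_0w-2\theta\|w\|^2\big)+O(\gamma^3).$$

For a fixed small $\theta>0$ this is negative when $\gamma>0$ is small, which is impossible. Hence $Z_2\ne0$, and $Z_2X_0\ne0$ by (1). Now (8) and (9) give $\phi_4\ne0$.

Replacing $\overline C$ by $-\overline C$ gives the left order. □

**Remark.** In [6] the three subcases without strict complementarity are distinguished by whether $Z_0+\varepsilon\Omega$ is positive definite on $R_N\oplus R_D$ for some $\varepsilon<0$, for some $\varepsilon>0$, or for no $\varepsilon$. Theorem 4.1 resolves the last subcase. In particular, case (a) with singular $\Omega_N$ shows that the range of optimality of $X_0$ need not be a single point there.

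Theorem 4.1 proves that (B) is necessary. For (C) we use an analogue of Wigner's $2n+1$ rule in eigenvalue perturbation theory.

**Lemma 4.2.** *If the problem is nondegenerate at $0$ and both orders at $0$ exceed $2$, then $\phi$ is $C^5$ near $0$.*

**Proof.** By Theorem 4.1 we have $\pm\Omega_N\succeq0$, so $\Omega_N=0$. Let $U(\gamma),V(\gamma)$ describe the right-hand solution as in (2) and (3). By the preceding proof, $U'(0)=(X_1)_N=0$ and $V'(0)=\Omega_N=0$. Differentiating $V=F(U,\gamma)$ shows that $F(0,\gamma)=\gamma^2E+O(\gamma^3)$, where $E$ may be zero.

We may therefore use (4) with $j=2$. Since $\gamma^2\ge0$, this scaling preserves positive semidefiniteness for both signs of $\gamma$. Apply Lemma 3.2 to $V-F_2(U,\gamma)=0$ on each side of $0$, starting from the same solution $(U_0,V_0)$ of (5). By uniqueness, the two branches in Theorem 3.3 correspond to functions $U^\pm=\gamma^2U_0+O(\gamma^3)$. Since $X$ and $Z$ are analytic in $(U,\gamma)$, both $\delta X=X^+-X^-$ and $\delta Z=Z^+-Z^-$ are $O(\gamma^3)$.

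By analytic continuation, the linear constraints and the equations $X^\pm Z^\pm=0$ hold for both signs of $\gamma$. Hence

$$\delta X\,Z^-+X^-\delta Z+\delta X\,\delta Z=0.$$

Let $\Pi$ be the orthogonal projector on the range of $Z^-(\gamma)$, so that $\Pi X^-=0$. Multiplying on the left by $\Pi$ and taking traces, we obtain

$$C(\gamma)\bullet\delta X=Z^-\bullet\delta X=-\operatorname{tr}(\Pi\,\delta X\,\delta Z)=O(\gamma^6).$$

The left side is the difference of the two analytic branches of $\phi$. □

## 5. Prescribed optimal value function

We now prove that (A)–(C) are sufficient. We build the paths of primal and dual solutions first and the constraints afterwards, in the spirit of the factorization theorem of Gouveia, Parrilo and Thomas [7].

Let $\psi$ be a convex $C^1$ function on an interval or box $\Theta\subseteq\mathbb R^p$ with nonempty interior. A *factorization* of $\psi$ is a pair of maps $X,Z$ from $\Theta$ to the positive semidefinite matrices of some order, such that

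$$Z(s)\bullet X(t)=D_\psi(s,t):=\psi(s)-\psi(t)-\nabla\psi(t)^T(s-t). \tag{11}$$

A *difference* is a functional $\lambda(f)=\sum c_jf(t_j)$, with finitely many $t_j\in\Theta$ and $\sum c_j=0$. It acts entrywise on vectors and matrices, and $\lambda(\mathrm{id})=\sum c_jt_j$. Applying $\lambda$ to (11) in the variable $t$ and comparing coefficients of $s$ gives

$$\lambda(X)=0\ \Rightarrow\ \lambda(\nabla\psi)=0. \tag{12}$$

**Definition 5.1.** A factorization is *rigid* if, for every $\gamma\in\Theta$ and every difference $\lambda$,

(R1) $\lambda(X)Z(\gamma)=0$ implies $\lambda(X)=0$;

(R2) $\lambda(Z)X(\gamma)=0$ and $\lambda(\mathrm{id})=0$ imply $\lambda(Z)=0$.

It is *firm* at $\gamma$ if $\lambda(Z)X(\gamma)=0$ implies $\lambda(\mathrm{id})=0$.

Rigidity is preserved by restricting the domain. A direct sum of rigid factorizations is a rigid factorization of the sum of the functions. An affine function has the rigid factorization $X=1$, $Z=0$.

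**Lemma 5.2.** *If $\psi$ has a rigid factorization on an interval $\Theta$, then $-\psi$ is the optimal value function of a problem that is nondegenerate throughout $\Theta$. This problem is strictly complementary wherever $X(\gamma)+Z(\gamma)\succ0$.*

**Proof.** Consider the subspaces

$$\mathcal L_X=\{\lambda(X)\},\qquad \mathcal L_Z=\{\lambda(Z):\lambda(\mathrm{id})=0\},$$

where $\lambda$ ranges over differences. If $\lambda(\mathrm{id})=0$, then $\lambda(Z)\bullet X(t)=\lambda(\psi)$ is independent of $t$. Hence $\mathcal L_X\perp\mathcal L_Z$. Let $E_1,\dots,E_r$ be a basis of $(\mathcal L_X\oplus\mathcal L_Z)^\perp$.

Let $\tilde Z$ and $\tilde\psi$ be the affine interpolants of $Z$ and $\psi$ at two points $s_0\neq s_1$ of $\Theta$. The interpolation error at $\gamma$ is a difference that annihilates $\mathrm{id}$. So

$$\tilde Z(\gamma)-Z(\gamma)\in\mathcal L_Z,\qquad \tilde Z(\gamma)\bullet X(\gamma)=\tilde\psi(\gamma)-\psi(\gamma).$$

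Take the objective matrix $\operatorname{diag}(\tilde Z(\gamma),-\tilde\psi(\gamma),I_r)$ and the constraints

$$\begin{bmatrix}X&0&Y\\0&1&v^T\\Y^T&v&U\end{bmatrix}\succeq0,\qquad X-X(s_0)-\sum_i v_iE_i\in\mathcal L_X,$$

with no linear constraints on $Y$ and $U$. Then $\hat X=\operatorname{diag}(X(\gamma),1,0)$ and $\hat Z=\operatorname{diag}(Z(\gamma),0,I_r)$ form a solution with value $-\psi(\gamma)$. It is strictly complementary if $X(\gamma)+Z(\gamma)\succ0$.

Let $N\in\mathcal N$ and $N\hat Z=0$. The third block column of $N$ vanishes, so $N=\operatorname{diag}(N_{11},0,0)$ with $N_{11}\in\mathcal L_X$ and $N_{11}Z(\gamma)=0$. By (R1), $N=0$.

Let $M\in\mathcal N^\perp$. This means that

$$M_{13}=0,\qquad M_{33}=0,\qquad M_{11}\perp\mathcal L_X,\qquad M_{11}\bullet E_i+2(M_{23})_i=0.$$

If $M\hat X=0$, the second block column of $M$ vanishes and $M_{11}X(\gamma)=0$. Then $M_{11}\in\mathcal L_Z$, and $M=0$ by (R2). □

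We next treat functions with positive definite Hessian. We need several variables, since they will be used for the points of order 4.

We use the Artin–Mazur theorem [4, Theorem 8.4.4] in the following form. Given finitely many Nash functions on an open box in $\mathbb R^p$, there is a Nash map $y(t)=(t,\dots)\in\mathbb R^q$ having them among its coordinates, and a polynomial map $g$ with $g(y(t))\equiv0$, such that the last $q-p$ columns of $g'(y(t))$ are linearly independent for every $t$. In particular, $\ker g'(y(t))=\operatorname{range}y'(t)$.

The first two steps of the next proof are a global version of an argument of Scheiderer [13, Section 3]. The third step supplies rigidity.

**Lemma 5.3.** *Let $f$ be Nash near a compact box $\Theta$, with $\nabla^2f\succ0$ on $\Theta$. Then $f$ has a rigid factorization that is firm at every point and satisfies $X(t)+Z(t)\succ0$.*

**Proof.** *Step 1.* Choose $y$ and $g$ as above for $f$ and its first partial derivatives. Put

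$$\Delta=y(s)-y(t),\qquad B(s,t)=\int_0^1g'(y(t)+\theta\Delta)\,d\theta.$$

Then $B$ is polynomial in $y(s),y(t)$, and $B(s,t)\Delta=0$.

We have $D_f(s,t)=w(t)^T\Delta$, where $w(t)$ is polynomial in $y(t)$ and $w(t)^Ty'(t)=0$. So $w(t)=B(t,t)^T\nu(t)$ for some $\nu(t)$. By Cramer's rule we can take $\nu(t)$ polynomial in $y(t)$ and $1/h(y(t))$, where $h$ is the Gram determinant of the last $q-p$ columns of $g'$. The entries of $B(t,t)-B(s,t)$ are polynomial combinations of those of $\Delta$. Hence

$$D_f(s,t)=\nu(t)^T\big(B(t,t)-B(s,t)\big)\Delta=\Delta^TG_0(s,t)\Delta,$$

with $G_0$ symmetric.

Adjoin $1/h$ to $y$ and the equation $y_{q+1}h(y)=1$ to $g$, redefine $q,\Delta,B$ accordingly, and border $G_0$ with zeros. The properties of $y$ and $g$ persist, and $G_0$ is now polynomial in $y(s),y(t)$.

The matrix $G_1=B^TB+\|\Delta\|^2I-\Delta\Delta^T$ is positive semidefinite, and $G_1\Delta=0$. If $s\ne t$, its kernel is spanned by $\Delta$, and $\Delta^TG_0\Delta=D_f>0$. If $s=t$, its kernel is $\operatorname{range}y'(t)$, and Taylor expansion gives

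$$y'(t)^TG_0(t,t)y'(t)=\tfrac12\nabla^2f(t)\succ0.$$

Thus $G_0$ is always positive definite on $\ker G_1$. By compactness, $G=G_0+cG_1\succ0$ on $\Theta\times\Theta$ for large $c$. We still have $D_f=\Delta^TG\Delta$.

*Step 2.* Write $G(s,t)=\beta(a(s),a(t))$, where $\beta$ is a bilinear map into $S^q$ and $a(t)\in\mathbb R^r$ is a vector of monomials in $y(t)$. Choose $\varepsilon>0$ such that $\beta(a',a'')\succ0$ whenever $a'$ and $a''$ are within distance $\varepsilon$ of $a(\Theta)$.

By Bernstein approximation, slightly perturbed, there are points $t_j\in\Theta$ and polynomials $\omega_j>0$ on $\Theta$ with $\sum\omega_j=1$, such that all entries of $\rho=a-\sum\omega_ja(t_j)$ are smaller than $\varepsilon/r$ in absolute value. With $e_i$ the unit vectors,

$$a=\sum_{j,i,\pm}\omega_j\Big(\frac1{2r}\pm\frac{\rho_i}{2\varepsilon}\Big)\big(a(t_j)\pm\varepsilon e_i\big).$$

Substituting in $\beta$ gives a finite sum

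$$G(s,t)=\sum_{k,l}\pi_k(s)\pi_l(t)G_{kl}, \tag{13}$$

where the $G_{kl}\succ0$ are constant and the $\pi_k$ are polynomials in $y$, positive on $\Theta$.

Let $\mathcal P_d$ be the space of functions on $\Theta$ given by polynomials of degree at most $d$ in $y$, with $d$ so large that it contains all $\pi_k$. It is spanned by finitely many positive functions. Splitting small multiples of these off $\pi_1$, we may assume in (13) that the $\pi_k$ span $\mathcal P_d$.

*Step 3.* Let $X$ and $Z$ be the direct sums over $k,l$ of

$$X_{kl}(t)=\pi_l(t)\begin{bmatrix}1\\y(t)\end{bmatrix}\begin{bmatrix}1\\y(t)\end{bmatrix}^T,\qquad Z_{kl}(s)=\pi_k(s)\,[-y(s),\,I]^TG_{kl}\,[-y(s),\,I].$$

This is a factorization of $f$ with $X(t)+Z(t)\succ0$.

If $\lambda(X)Z(\gamma)=0$, then $\lambda$ annihilates $(y_i-y_i(\gamma))\mathcal P_{d+1}$ for every $i$. It also annihilates constants, and hence all of $\mathcal P_{d+2}$. So $\lambda(X)=0$.

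If $\lambda(Z)X(\gamma)=0$, then $\lambda(Z_{kl})\,(1,y(\gamma)^T)^T=0$. The last $q$ rows of this equation show that $\lambda$ annihilates every $(y_i-y_i(\gamma))\mathcal P_d$, and hence $\mathcal P_{d+1}$. So only the upper left entry of $\lambda(Z_{kl})$ can be nonzero, and the first row shows that it vanishes too. Thus $\lambda(Z)=0$. By (11), $\lambda(f)=\nabla f(t)^T\lambda(\mathrm{id})$ for all $t$. Since $\nabla f(\Theta)$ has interior points, $\lambda(\mathrm{id})=0$. □

The next lemma is where condition (C) is used.

**Lemma 5.4.** *Let $\psi$ be piecewise Nash near $0$, with $\psi(\gamma)=c\gamma^4+d\gamma^5+O(\gamma^6)$ on both sides and $c>0$. For every sufficiently small $\eta>0$, $\psi$ has a rigid factorization on $[-\eta,\eta]$ that is firm at every $\gamma\ne0$.*

**Proof.** For a large constant $k_1$ we can write

$$\psi(\gamma)=c\gamma^4+d\gamma^5-k_1\gamma^6+\gamma^6r_\pm(\gamma)\qquad(\pm\gamma\ge0),$$

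with $r_\pm$ Nash and $r_\pm(0)>0$. Choose $a_\pm$ so that $r_\pm(\gamma)/(1+a_\pm\gamma)^2$ has no linear term. Separating even and odd parts, this quotient equals $R_\pm(\gamma^2,\gamma^3)$ for a Nash function $R_\pm$ near the origin.

In the variables $z=(z_2,z_3,z_4,u_+,u_-)$, consider the $C^1$ curve

$$z(\gamma)=(\gamma^2,\gamma^3,\gamma^4,u_+(\gamma),u_-(\gamma)),\qquad u_\pm(\gamma)=\max\{0,\pm(\gamma^3+a_\pm\gamma^4)\},$$

and the Nash function

$$f(z)=\frac c2(z_4+z_2^2)+dz_2z_3-k_1z_2^3+k_2(z_3^2-z_2^3)+(z_4-z_2^2)^2+\sum_\pm R_\pm(z_2,z_3)u_\pm^2 .$$

Then $f(z(\gamma))=\psi(\gamma)$ for small $\gamma$, and $\nabla^2f(0)\succ0$ if $2ck_2>d^2$. Let $(X_f,Z_f)$ be the factorization given by Lemma 5.3 on a small box around $0$.

Define the following functions of $t$, with all derivatives of $f$ taken at $z(t)$:

$$\mu_\pm=f_{u_\pm},\qquad c_2=f_{z_2},\qquad c_3=f_{z_3}+\mu_+-\mu_-,\qquad c_4=f_{z_4}+a_+\mu_+-a_-\mu_-.$$

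Put $\sigma_\pm(t)=u_\pm(t)\mp(t^3+a_\pm t^4)$. For small $t$ we have $\mu_\pm,\sigma_\pm\ge0$ and $\mu_\pm\sigma_\pm=\mu_\pm\sigma_\pm'=0$. The chain rule gives $\psi'(t)=\sum_{i=2}^4ic_i(t)t^{i-1}$. Therefore

$$D_\psi(s,t)=D_f(z(s),z(t))+\sum_\pm\sigma_\pm(s)\mu_\pm(t)+\sum_{i=2}^4c_i(t)\big(s^i-t^i-it^{i-1}(s-t)\big).$$

The last sum equals $h(s)^TY(t)h(s)$, where $h(s)=(1,s,s^2)^T$, $Y=Q^TGQ$, and

$$Q(t)=\begin{bmatrix}-t&1&0\\-t^2&0&1\end{bmatrix},\qquad G(t)=\begin{bmatrix}c_2+tc_3+2t^2c_4&c_3/2\\c_3/2&c_4\end{bmatrix}.$$

Here $G_{11}=2ct^2+O(t^3)$, $G_{12}=O(t^2)$ and $G_{22}=c/2+O(t^3)$. So $G(0)\succeq0$, and $G(t)\succ0$ for small $t\ne0$. We obtain the factorization

$$X=(X_f\circ z)\oplus\mu_+\oplus\mu_-\oplus Y,\qquad Z=(Z_f\circ z)\oplus\sigma_+\oplus\sigma_-\oplus hh^T.$$

Note that composition with $z$ turns a difference on $[-\eta,\eta]$ into a difference on the box.

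Suppose that $\lambda(X)Z(\gamma)=0$. By Lemma 5.3 and (12), $\lambda(X_f\circ z)=0$ and $\lambda(\nabla f\circ z)=0$. Hence $\lambda(\mu_\pm)=\lambda(c_i)=0$. Since $\lambda(Y)h(\gamma)=0$, we have $\lambda(Y)=Q(\gamma)^T\tilde GQ(\gamma)$ for some $\tilde G\in S^2$, and

$$h(s)^T\lambda(Y)h(s)=(s-\gamma)^2\,(1,\ s+\gamma)\,\tilde G\,(1,\ s+\gamma)^T.$$

The coefficients of $s^2,s^3,s^4$ on the left are the numbers $\lambda(c_i)=0$. This forces $\tilde G=0$ and proves (R1).

Suppose that $\lambda(Z)X(\gamma)=0$. By Lemma 5.3, $\lambda(z)=0$ and $\lambda(Z_f\circ z)=0$. Hence $\lambda(\sigma_\pm)=0$ and

$$\lambda(hh^T)=\lambda(\mathrm{id})(e_1e_2^T+e_2e_1^T).$$

This proves (R2). The $(1,2)$ entry of the equation $\lambda(hh^T)Y(\gamma)=0$ is $\lambda(\mathrm{id})G_{11}(\gamma)=0$, which gives firmness at $\gamma\ne0$. □

It remains to join the pieces. For a $C^1$ function $\psi$ on $[\alpha,\beta]$, let $\hat\psi$ be its $C^1$ extension to $\mathbb R$ that is affine on each side of the interval.

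**Lemma 5.5.** *If $\psi$ is strictly convex and has a rigid factorization on $[\alpha,\beta]$ that is firm at $\alpha$ and $\beta$, then $\hat\psi$ has a rigid factorization on $\mathbb R$.*

**Proof.** Let $\tau(s)$ be the point of $[\alpha,\beta]$ nearest to $s$. Put $u(s)=(s-\beta)_+$ and $v(s)=(\alpha-s)_+$, so that $\mathrm{id}=\tau+u-v$. Then

$$D_{\hat\psi}(s,t)=D_\psi(\tau(s),\tau(t))+u(s)\big[\psi'(\beta)-\psi'(\tau(t))\big]+v(s)\big[\psi'(\tau(t))-\psi'(\alpha)\big].$$

This gives a factorization $(\hat X,\hat Z)$ consisting of $(X\circ\tau,Z\circ\tau)$ and two scalar blocks. Its property (R1) follows from (R1) for $\psi$ and (12).

Let $\lambda(\hat Z)\hat X(\gamma)=0$ and $\lambda(\mathrm{id})=0$. If $\alpha<\gamma<\beta$, both brackets are positive at $t=\gamma$. So $\lambda(u)=\lambda(v)=0$, and then $\lambda(\tau)=0$. If $\gamma\ge\beta$, the second bracket gives $\lambda(v)=0$, firmness at $\beta$ gives $\lambda(\tau)=0$, and then $\lambda(u)=0$. The case $\gamma\le\alpha$ is symmetric. In each case (R2) for $\psi$ gives $\lambda(Z\circ\tau)=0$. □

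**Proof of Theorem 2.3.** The necessity of (A)–(C) was shown in Sections 3 and 4.

Conversely, let $\phi$ satisfy them and put $\psi=-\phi$. Continue the first and last pieces of $\psi$ slightly beyond $J$. By (B) this preserves convexity, and a short enough extension creates no new zero of the second derivative of a nonaffine piece. So we may assume that all points with a one-sided order equal to 4 are interior. There are finitely many such points.

Let $\bar\gamma$ be one of them. By (C), its other order is 2 or 4. If it is 4, let $\chi=\psi$ near $\bar\gamma$. If it is 2, let $\chi$ be the analytic continuation of $\psi$ from the side of order 4. In both cases Lemma 5.4 applies to $\chi$, after translating and subtracting an affine function. Restrict these functions $\chi$ to small disjoint closed intervals centered at the points $\bar\gamma$, so small that $\psi''-\chi''>0$ on each closed half-interval of order 2. By Lemma 5.5 each $\hat\chi$ has a rigid factorization.

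The remainder $\psi-\sum\hat\chi$ is $C^1$ and piecewise Nash. By (B), each of its pieces is affine or has a positive second derivative on its whole closed interval. Let $\psi_1,\dots,\psi_l$ be the pieces of the second kind. By Lemmas 5.3 and 5.5 each $\hat\psi_i$ has a rigid factorization. The function $\psi-\sum\hat\chi-\sum\hat\psi_i$ is $C^1$ and piecewise affine, hence affine. A direct sum now gives a rigid factorization of $\psi$ on $J$, and Lemma 5.2 gives the required problem.

Finally, suppose that a problem is nondegenerate and strictly complementary throughout $J$. Then $\phi$ is Nash near $J$ by Theorem 3.3, and case (b) of Theorem 4.1 cannot occur. So either $\phi''<0$ on $J$, or $\phi$ is affine on some interval and hence on $J$. The converse follows from Lemmas 5.3 and 5.2, using $X=1$, $Z=0$ in the affine case. □

## 6. Conclusions

Conditions (A)–(C) describe completely the optimal value functions of one-parameter SDP problems that are primal and dual nondegenerate on a compact interval. One consequence is that an interval of linearity can end at a nondegenerate point only with a jump in $\phi''$. Definition 2.1 is symmetric in the primal and the dual, so the same description, with concave replaced by convex, holds for a parametric right-hand side.

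Our construction relies on compactness and gives no bound on the order of the matrices. We also do not know the corresponding description when only one of the two conditions in (1) is imposed. Example 2 shows that it must be different in each case.
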